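# One Privacy Mechanism for All Leakage Orders Under Hard Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of data $X$ under a hard distortion constraint, when the secret is an arbitrary correlated variable $S$ and the order $\alpha$ of the adversary's loss is unknown. For $S=X$, Liao, Kosut, Sankar and Calmon showed that one mechanism minimizes maximal $\alpha$-leakage for every $\alpha>1$. We prove that, for every joint distribution and every distortion function, one mechanism is within $1+\log3<2.1$ nats of the minimal $\alpha$-leakage for all $\alpha\in[1,\infty]$ at once. No constant below one nat is possible. For maximal $\alpha$-leakage, the excess is at most $\Delta$ and grows at most like $\log\Delta$, where $\Delta$ is the variation of the optimal tradeoff across orders. This bound vanishes when $S=X$ and is sharp to leading order. Under average distortion, the excess can be $(1-o(1))\Delta$.

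**Index Terms.** Privacy-utility tradeoff, $\alpha$-leakage, maximal $\alpha$-leakage, hard distortion, universal mechanism.

## I. Introduction

A curator who publishes data must fix a privacy mechanism before knowing how the release will be attacked. One observer may refine a belief about a secret, while another makes a single guess. These attacks lead to different leakage measures, and a mechanism designed against one can perform badly against the other.

The privacy-utility tradeoff (PUT) is usually studied one measure at a time, for example for maximal leakage [3], [4] or pointwise maximal leakage [5]. The tunable measures of Liao *et al.* [1], [2] place a range of adversaries on one scale. Both *$\alpha$-leakage* and *maximal $\alpha$-leakage* equal mutual information (MI) at $\alpha=1$ and describe a guessing adversary at $\alpha=\infty$.

The main theorem of [1] concerns *hard distortion*, under which the release must lie near the data with probability one. If the entire dataset is sensitive, the minimal maximal $\alpha$-leakage and an optimal mechanism are the same for all $\alpha>1$. This invariance does not cover MI, prior-dependent measures of higher order, or a secret that differs from the data. For a separate secret, [2, Sec. V-B] gives a bound on the PUT at each order. Whether invariance extends to richer data models or to average distortion is asked in the conclusion of [1].

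We answer both questions in terms of the *regret* of a mechanism, which is its largest excess over the optimal PUT as $\alpha$ varies. For an arbitrary secret we give an exact formula for the PUT, and we show that:

1. for $\alpha$-leakage and for Sibson MI, regret $1+\log3$ is always achievable on the whole range $[1,\infty]$, and one nat can be necessary;
2. for maximal $\alpha$-leakage, the worst-case regret is $(1+o(1))\log\Delta$, with an upper bound that reduces to the invariance theorem of [1] when $S=X$;
3. under average distortion, both conclusions fail.

The closest other work is that of van Ommen *et al.* [6]. Their probability updating game corresponds to $S=X$ with a fixed prior. They prove minimax theorems, and exact invariance over symmetric losses when the admissible sets form a graph or a matroid. Our formula for the PUT is a minimax argument of the same kind, while our regret bounds need no structure on the sets. Simultaneous approximation is also known for symmetric concave objectives, with a logarithmic factor in general [7], for $L_p$ covering objectives [8], and for Rényi entropies of couplings [9], [10]. Our one-nat lower bound adapts the online bidding construction of Chrobak *et al.* [11].

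Sec. II reviews the leakage measures. Sec. III states the results for hard distortion, and Sec. IV treats average distortion through an example. The proofs are in the appendices.

## II. $\alpha$-Leakage and Related Leakage Measures

Alphabets are finite, logarithms are natural, and $[n]=\{1,\dots,n\}$. Let $(S,X)\sim P_{SX}$, where $P_S$ has full support. A mechanism is a channel $W=P_{Y|SX}$. It may thus read $S$, as is automatic when $S$ is part of the dataset. Throughout,
$$\theta=1-1/\alpha\in[0,1].$$
For $Z\ge0$ we write $\|Z\|_\theta=(\mathbb EZ^\theta)^{1/\theta}$ and $\|Z\|_0=\exp\mathbb E\log Z$.

**Definition 1.** For a weight $\nu:\mathcal S\to(0,\infty)$, let
$$J_\alpha^\nu(W)=\frac1\theta\log\sum_y\Big(\sum_s\nu(s)^{1-\alpha}P_{SY}(s,y)^\alpha\Big)^{1/\alpha},\tag{1}$$
extended by continuity to $\alpha=1$ and $\alpha=\infty$. The *$\alpha$-leakage* of $S$, which is Arimoto MI [2, Thm. 1], and the *Sibson MI* are
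$$\mathcal L^{\rm A}_\alpha(W)=H_\alpha(S)+J_\alpha^{\mathbf 1}(W),\qquad \mathcal L^{\rm Sib}_\alpha(W)=J_\alpha^{P_S}(W),$$
where $H_\alpha$ is Rényi entropy. For $\alpha>1$, the *maximal $\alpha$-leakage* $\mathcal L_\alpha^{\max}(W)$ is the maximum of the Sibson MI over all priors on $\mathcal S$, with $P_{Y|S}$ fixed [2, Thm. 2].

The first two measures equal $I(S;Y)$ at $\alpha=1$, and they coincide at all orders when $S$ is uniform. At $\alpha=\infty$ the last two equal maximal leakage, $\log\sum_y\max_sP_{Y|S}(y|s)$. We also use the radius formula [12]
$$\mathcal L_\alpha^{\max}(W)=\min_Q\max_sD_\alpha(P_{Y|S=s}\|Q),\tag{2}$$
where $D_\alpha$ is Rényi divergence.

Define the set of *scores*
$$\mathcal G_\nu=\Big\{g:\mathcal S\times\mathcal Y\to[0,\infty)\ :\ \sum_s\nu(s)g(s,y)\le1\text{ for all }y\Big\}.$$
The following standard formula is essentially [2, Lemma 1].

**Lemma 1.** For $\alpha\in[1,\infty]$,
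$$J_\alpha^\nu(W)=\max_{g\in\mathcal G_\nu}\log\|g(S,Y)\|_\theta.\tag{3}$$

It follows by optimizing separately for each $y$, using Hölder's inequality for $\theta>0$ and Gibbs' inequality for $\theta=0$. In particular, $J_\alpha^\nu$ is nondecreasing in $\alpha$.

## III. Privacy-Utility Tradeoff for All Orders Under Hard Distortion

Fix a distortion function $d$ and a level $D$, and assume that every ball $B_D(x)=\{y:d(x,y)\le D\}$ is nonempty. Let $\mathcal W$ be the compact convex set of mechanisms that always output a point of $B_D(X)$. For $\bullet\in\{\mathrm A,\mathrm{Sib},\max\}$, define
$$\mathrm{PUT}_\alpha^\bullet=\min_{W\in\mathcal W}\mathcal L_\alpha^\bullet(W),\qquad 
\mathrm{Reg}^\bullet=\inf_{W\in\mathcal W}\ \sup_\alpha\big(\mathcal L_\alpha^\bullet(W)-\mathrm{PUT}_\alpha^\bullet\big).$$
The supremum is over $[1,\infty]$ for the first two measures and over $(1,\infty]$ for the third. In this notation, [1, Thm. 4] gives $\mathrm{Reg}^{\max}=0$ when $S=X$.

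We first determine the PUT at each order. Put
$$m_g(s,x)=\min_{y\in B_D(x)}g(s,y),\qquad C_s=\bigcup_{x:P_{X|S}(x|s)>0}B_D(x),\qquad q^\star=\max_Q\min_sQ(C_s).$$

**Theorem 1.** For $\alpha\in[1,\infty]$,
$$\min_{W\in\mathcal W}J_\alpha^\nu(W)=\max_{g\in\mathcal G_\nu}\log\|m_g(S,X)\|_\theta.\tag{4}$$
For $\alpha\in(1,\infty]$,
$$\mathrm{PUT}_\alpha^{\max}=\max_{P}\max_{g\in\mathcal G_P}\log\|m_g(\tilde S,\tilde X)\|_\theta\ \ge\ -\log q^\star,\tag{5}$$
where $(\tilde S,\tilde X)\sim P\,P_{X|S}$. If $\mathrm{PUT}_\alpha^{\max}$ takes the same value at two different orders, that value is $-\log q^\star$. If $X$ is a function of $S$, it equals $-\log q^\star$ at every $\alpha>1$.

The proof is in Appendix A. The last statement recovers the value found in [1]. In general the tradeoff is strictly increasing once it exceeds $-\log q^\star$, so its value is not invariant. Our main result, proved in Appendices B and C, shows that a single *mechanism* nevertheless serves all orders.

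**Theorem 2.**

(a) For every $P_{SX}$, $d$, $D$ and $\nu$, there is a mechanism $W\in\mathcal W$ such that
$$J_\alpha^\nu(W)\le\min_{W'\in\mathcal W}J_\alpha^\nu(W')+1+\log3\qquad\text{for all }\alpha\in[1,\infty].\tag{6}$$
In particular, $\mathrm{Reg}^{\rm A}\le1+\log3$ and $\mathrm{Reg}^{\rm Sib}\le1+\log3$.

(b) For every $\epsilon>0$, there is an instance with $S=X$ uniform and $\mathrm{Reg}^{\rm A}=\mathrm{Reg}^{\rm Sib}\ge1-\epsilon$.

Hard distortion enters through one fact: scores that are nondecreasing functions of a common score are all minimized at the same point of a ball. The main step of the proof replaces the scores of arbitrarily many adversaries, of different orders, by scores of this form at the cost of a factor $3e$.

**Remark 1.** Part (a) is new even for $S=X$, where the optimal mechanism of [1] can have unbounded regret for $\alpha$-leakage and Sibson MI (Appendix C). In that case, the mechanism in (6) with $\nu=P_S$ has maximal leakage at most $-\log q^\star+1+\log3$. It is therefore within $1+\log 3$ of optimal for MI, for Sibson MI of every order $\alpha>1$, and for maximal $\alpha$-leakage of every order, all at once.

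For maximal $\alpha$-leakage, the least favorable prior can change with the order. Define the *spread*
$$\Delta=\mathrm{PUT}_\infty^{\max}-\lim_{\alpha\downarrow1}\mathrm{PUT}_\alpha^{\max}.$$
The next theorem is proved in Appendix D.

**Theorem 3.**

(a) Every instance satisfies
$$\mathrm{Reg}^{\max}\le\min_{N\in\{1,2,\dots\}}\Big(\log N+\frac\Delta N\Big).\tag{7}$$

(b) For every integer $N\ge3$, there is an instance with
$$\Delta\le(N+3)\log N,\qquad \mathrm{Reg}^{\max}\ge\log\frac{N-1}{\log N}-2.$$

**Remark 2.** When $S=X$ we have $\Delta=0$, and (7) is the invariance theorem of [1]. For large $\delta$, the largest regret among instances with $\Delta\le\delta$ lies between $\log\delta-2\log\log\delta-O(1)$ and $\log\delta+O(1)$. To see this, take $N=\lfloor\delta/\log\delta\rfloor-3$ in (b) and $N=\lceil\delta\rceil$ in (a).

## IV. Example: Average Distortion

Now define the PUT, the regret and the spread using the constraint $\mathbb E\,d(X,Y)\le D$. A mechanism that minimizes maximal leakage still gives $\mathrm{Reg}^{\max}\le\Delta$. The following example shows that this trivial bound is nearly tight, even when $S=X$.

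Let $m\ge3$ and $L=\log m$. Let $S=X=(X_1,X_2)$ be uniform on $[m]^2$, and let $\mathcal Y=[m]^2\cup[m]\cup\{\perp\}$. Set $D=L-1$ and
$$d(x,y)=\begin{cases}0,&y=x,\\ L-1,&y=x_1,\\ L,&\text{otherwise.}\end{cases}$$

**Theorem 4.** In this example $\Delta\le L$, and each of $\mathrm{Reg}^{\rm A}$, $\mathrm{Reg}^{\rm Sib}$ and $\mathrm{Reg}^{\max}$ is at least $L-2\log L-4$.

The proof is in Appendix E. Orders near one favor revealing everything with small probability, whereas large orders favor always revealing $X_1$. No mechanism comes close to both.

## V. Conclusion

Under hard distortion, not knowing the adversary's order costs at most 2.1 nats of $\alpha$-leakage, whatever the secret, the prior and the alphabets. For maximal $\alpha$-leakage the worst-case cost is logarithmic in the spread, and under average distortion it is linear. We have not determined the best constant in Theorem 2, which lies in $[1,1+\log3]$. Other open directions are a closed form for the mechanism in that theorem, and mechanisms that observe $X$ but not $S$.

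## Appendix

We use the minimax theorem [13] in the following form. If a continuous function on a product of two compact convex subsets of Euclidean spaces is convex in its first argument and concave in its second, then its min-max and max-min agree. We also use the identity
$$\min_{W\in\mathcal W}\mathbb E\,\psi(S,Y)=\mathbb E\min_{y\in B_D(X)}\psi(S,y),\tag{8}$$
which holds for every real function $\psi$ because the mechanism can choose a minimizer for each $(s,x)$.

### A. Proof of Theorem 1

For $\theta>0$, the function $\mathbb E\,g(S,Y)^\theta$ is linear in $W$ and concave in $g$. Thus (3), the minimax theorem and (8) give (4).

For $\theta=0$, the inequality "$\ge$" in (4) follows from $g(S,Y)\ge m_g(S,X)$. Conversely, let $g_\theta$ be a maximizer at $\theta>0$, and let $g$ be a limit point as $\theta\downarrow0$. For $\theta\le\theta'$,
$$\min_WJ_1^\nu(W)\le\log\|m_{g_\theta}\|_\theta\le\log\|m_{g_\theta}\|_{\theta'}.$$
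Let $\theta\downarrow0$ along a subsequence converging to $g$, and then let $\theta'\downarrow0$.

For $1<\alpha<\infty$, the function $\sum_y(\sum_sP(s)P_{Y|S}(y|s)^\alpha)^{1/\alpha}$ is convex in $W$ and concave in $P$. Exchanging the two optimizations and applying (4) on the support of $P$ gives the equality in (5). For $\alpha=\infty$, every prior of full support maximizes Sibson MI, so (4) applies directly.

By the minimax theorem,
$$q^\star=\min_P\max_yP(\{s:y\in C_s\}).\tag{9}$$
For a minimizing $P$, the score $g(s,y)=\mathbf 1(y\in C_s)/q^\star$ lies in $\mathcal G_P$ and has $m_g=1/q^\star$ almost surely. This proves the inequality in (5).

Suppose that the PUT equals $\log b$ at two orders with $\theta<\theta'$. For a pair $(P,g)$ that is optimal at $\theta$, we have $b=\|m_g\|_\theta\le\|m_g\|_{\theta'}\le b$. Hence $m_g=b$ almost surely, and $g(s,y)\ge b$ whenever $P(s)>0$ and $y\in C_s$. Since $g\in\mathcal G_P$, (9) gives $q^\star\le1/b$. Together with (5), this gives $b=1/q^\star$.

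Finally, let $X$ be a function of $S$ and let $Q^\star$ attain $q^\star$. As in [1], draw $Y$ from $Q^\star$ conditioned on $B_D(X)$. Then $P_{Y|S}(y|s)\le Q^\star(y)/q^\star$, so (2) bounds the leakage by $-\log q^\star$ at every order. ∎

### B. Proof of Theorem 2(a)

Fix $\theta_1<\dots<\theta_n$ and positive weights $\lambda_1,\dots,\lambda_n$. For $z>0$, define
$$\pi_z(i)=\frac{\lambda_iz^{\theta_i}}{\sum_k\lambda_kz^{\theta_k}},\qquad u_i(z)=\sum_{k<i}\pi_z(k)+\frac12\pi_z(i),\qquad f_i(z)=\min\{u_i(z),1-u_i(z)\}.$$
The sum $\sum_j\sup_z\pi_z(j)$, familiar from universal coding [14], is not bounded by any absolute constant. The first lemma shows that the weights $f_i$ make it bounded, although they are not small on average.

**Lemma 2.** For every $z>0$ and every $i\in[n]$,
$$\sum_k\pi_z(k)\log f_k(z)\ge-\log(2e),\tag{10}$$
$$\sum_j\sup_{v>0}f_i(v)\pi_v(j)\le\frac32.\tag{11}$$

*Proof.* Divide $[0,1]$ into consecutive intervals of lengths $\pi_z(1),\dots,\pi_z(n)$. Their midpoints are the numbers $u_k(z)$. Since $\log\min\{u,1-u\}$ is concave, Jensen's inequality on each interval bounds the left side of (10) from below by
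$$\int_0^1\log\min\{u,1-u\}\,du=-\log(2e).$$

For (11), fix $i$. Put $w_i=\frac12$ and $w_j=1$ for $j>i$. For $j\ge i$, let
$$r_j(v)=\frac{w_j\pi_v(j)}{u_i(v)}=\frac{w_j\lambda_j}{\sum_{k<i}\lambda_kv^{\theta_k-\theta_j}+\frac12\lambda_iv^{\theta_i-\theta_j}}.$$
Each $r_j$ is smooth and nondecreasing, and their sum is $r=(1-u_i)/u_i$.

Let $G(r)=(1+\max\{r,1\})^{-2}$, which is nonincreasing. If $r\ge1$, then $f_iu_i=u_i^2=G(r)$. If $r<1$, then $f_iu_i=u_i(1-u_i)\le\frac14=G(r)$. Hence, for $v\ge\epsilon>0$,
$$w_jf_i(v)\pi_v(j)\le G(r(v))\,r_j(v)\le G(r(\epsilon))\,r_j(\epsilon)+\int_\epsilon^\infty G(r(\xi))\,r_j'(\xi)\,d\xi.$$
The right side does not depend on $v$. Its sum over $j\ge i$ is at most
$$G(r(\epsilon))\,r(\epsilon)+\int_{r(\epsilon)}^\infty G(\xi)\,d\xi\le\int_0^\infty G(\xi)\,d\xi=\frac34.$$
Letting $\epsilon\downarrow0$ gives
$$\frac12\sup_vf_i(v)\pi_v(i)+\sum_{j>i}\sup_vf_i(v)\pi_v(j)\le\frac34.$$
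Now reverse the indices and replace $(v,\theta_k)$ by $(1/v,-\theta_k)$. This exchanges $u_i$ with $1-u_i$ and gives the same bound with $j<i$ in place of $j>i$. Adding the two bounds proves (11). ∎

**Lemma 3.** Suppose also that $0<\theta_1$ and $\theta_n\le1$, and let $g_1,\dots,g_n\in\mathcal G_\nu$. There are a function $t:\mathcal S\times\mathcal Y\to[0,\infty)$ and nondecreasing functions $\phi_i$ such that each $\tilde g_i=\phi_i\circ t$ lies in $\mathcal G_\nu$ and, pointwise,
$$\sum_i\frac{\lambda_i}{\theta_i}\,g_i^{\theta_i}\le\sum_i\frac{\lambda_i}{\theta_i}\,(3e\,\tilde g_i)^{\theta_i}.\tag{12}$$

*Proof.* At each $(s,y)$, let $t\ge0$ be the unique solution of
$$\sum_i\frac{\lambda_i}{\theta_i}t^{\theta_i}=\sum_i\frac{\lambda_i}{\theta_i}g_i^{\theta_i}.\tag{13}$$
Set $\phi_i(0)=0$ and $\phi_i(t)=\frac23\sup_{0<z\le t}zf_i(z)$ for $t>0$. These functions are nondecreasing.

For $0<z\le t$, (13) and the concavity of the powers give
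$$0\le\sum_j\frac{\lambda_j}{\theta_j}\big(g_j^{\theta_j}-z^{\theta_j}\big)\le\sum_j\lambda_jz^{\theta_j-1}(g_j-z).$$
This rearranges to $z\le\sum_j\pi_z(j)g_j$. Consequently,
$$\tilde g_i\le\sum_j\rho_{ij}\,g_j,\qquad\text{where }\ \rho_{ij}=\frac23\sup_{z>0}f_i(z)\pi_z(j).$$
The coefficients $\rho_{ij}$ do not depend on $(s,y)$, and $\sum_j\rho_{ij}\le1$ by (11). Thus $\tilde g_i\in\mathcal G_\nu$.

If $t=0$, both sides of (12) vanish. If $t>0$, then $3e\,\tilde g_i\ge2e\,tf_i(t)$. By (13), the right side of (12) minus its left side is at least
$$\sum_i\lambda_it^{\theta_i}\,\frac{(2ef_i(t))^{\theta_i}-1}{\theta_i}\ \ge\ \sum_i\lambda_it^{\theta_i}\log\big(2ef_i(t)\big)\ \ge\ 0.$$
The first inequality is $(x^\theta-1)/\theta\ge\log x$, and the second is (10). ∎

*Proof of Theorem 2(a).* It suffices to obtain (6) for all $\alpha>1$. Indeed, for each fixed competitor $W'$ we can then let $\alpha\downarrow1$. Each order defines a closed subset of the compact set $\mathcal W$, so it further suffices to treat finitely many orders, with $0<\theta_1<\dots<\theta_n\le1$.

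Let
$$\Phi_i(W)=\max_{g\in\mathcal G_\nu}\mathbb E\,g(S,Y)^{\theta_i},\qquad\Phi_i^\star=\min_{W\in\mathcal W}\Phi_i(W).$$
Each $\Phi_i$ is continuous and convex. By (3), we need a mechanism with $\Phi_i(W)\le(3e)^{\theta_i}\Phi_i^\star$ for every $i$.

Suppose that there is none. Then $\min_W\max_i\theta_i^{-1}\big(\Phi_i(W)-(3e)^{\theta_i}\Phi_i^\star\big)>0$. The minimax theorem gives a probability vector $\lambda$ with
$$\min_{W\in\mathcal W}\sum_i\frac{\lambda_i}{\theta_i}\Phi_i(W)>\sum_i\frac{\lambda_i}{\theta_i}(3e)^{\theta_i}\Phi_i^\star.\tag{14}$$
Discard the indices with $\lambda_i=0$. A second use of the minimax theorem, together with (8), gives scores $g_i\in\mathcal G_\nu$ for which the left side of (14) equals
$$\mathbb E\min_{y\in B_D(X)}\sum_i\frac{\lambda_i}{\theta_i}g_i(S,y)^{\theta_i}.\tag{15}$$

Apply Lemma 3 to these scores. For each $(s,x)$, choose a point of $B_D(x)$ that minimizes $t(s,\cdot)$. It minimizes every $\tilde g_i(s,\cdot)$ on that ball. Evaluating (12) at this point shows that (15) is at most
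$$\sum_i\frac{\lambda_i}{\theta_i}(3e)^{\theta_i}\,\mathbb E\,m_{\tilde g_i}(S,X)^{\theta_i}\le\sum_i\frac{\lambda_i}{\theta_i}(3e)^{\theta_i}\Phi_i^\star,$$
where the inequality follows from (4) and $\tilde g_i\in\mathcal G_\nu$. This contradicts (14). ∎

### C. Proof of Theorem 2(b)

The family of balls and the final averaging argument are adapted from [11]. We use the order $\alpha$ to simulate the unknown threshold in their bidding problem.

Fix $n$. All $o(1)$ terms refer to an integer $\tau\to\infty$ and are uniform in the mechanism. Let $\mathcal Y=\{(j,b):j\in[n],\,b\in[j+1]\}$. Let $S=X$ be uniform on the tuples
$$(l,b_1,\dots,b_n,c),\qquad l\in[n],\quad b_j\in[j+1],\quad c\in\big[2^{\tau^{2n}-\tau^{2l-1}}\big].$$
We call $l$ the class of the tuple. Its ball is $\{(j,b_j):j\ge l\}$, as realized by a 0–1 distortion with $D=0$.

Class $l$ has probability $p_l=(1+o(1))2^{\tau-\tau^{2l-1}}$. For $k\in[n]$, let $\alpha_k=\tau^{2k}$. Then $p_l^{1/\alpha_k}$ tends to $1$ if $l\le k$ and to $0$ if $l>k$. The leakage of order $\alpha_k$ is $\theta_k^{-1}\log\Phi_k(W)$, where
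$$\Phi_k(W)=\sum_y\big(\mathbb E\,W(y|X)^{\alpha_k}\big)^{1/\alpha_k}.$$
Outputting $(k,b_k)$ for classes $l\le k$, and $(n,b_n)$ for the others, shows that
$$\min_W\Phi_k(W)\le k+1+o(1).\tag{16}$$

Now take any $W\in\mathcal W$. Let $a_{lj}$ be the probability, given class $l$, that the output has first coordinate $j$. In the term of $\Phi_k$ indexed by $(j,b)$, restrict the expectation to the event that the class is $l$ and $b_j=b$. Jensen's inequality and summation over $b$ show that the terms with first coordinate $j$ total at least $(p_l/(j+1))^{1/\alpha_k}(j+1)a_{lj}$. Therefore
$$\Phi_k(W)\ge(1-o(1))\,T_k,\qquad T_k=\sum_j(j+1)A_{kj},\qquad A_{kj}=\max_{l\le k}a_{lj}.\tag{17}$$

Put $A_{0j}=0$ and $\mu_{lj}=A_{lj}-A_{l-1,j}\ge0$. Feasibility gives $\mu_{lj}=0$ for $l>j$, and
$$1=\sum_{j\ge k}a_{kj}\le\sum_{j\ge k}\sum_{l\le k}\mu_{lj}.$$
Multiply by $\log\frac{k+1}k$, sum over $k$, and use $\log x\le x/e$. This yields
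$$\log(n+1)\le\sum_{l\le j}\mu_{lj}\log\frac{j+1}l\le\frac1e\sum_{l\le j}\mu_{lj}\frac{j+1}l=\frac1e\sum_k\omega_kT_k.$$
Here $\omega_k=\frac1{k(k+1)}$ for $k<n$ and $\omega_n=\frac1n$, so that $\sum_{k\ge l}\omega_k=1/l$. Since $\sum_k\omega_k(k+1)\le\log n+2$, some $k$ satisfies
$$\frac{T_k}{k+1}\ge\frac{e\log(n+1)}{\log n+2}.$$
By (16), (17) and $\theta_k\le1$, the regret is at least the logarithm of the right side, minus $o(1)$. That logarithm tends to $1$ as $n\to\infty$. ∎

This instance also justifies the first claim of Remark 1. Class $n$ forces every output $(n,b)$ to be used with probability one by some input. Hence the only minimizer of maximal leakage always outputs $(n,b_n)$, and it leaks $\log(n+1)$ at every order. By (16), its regret is at least $\log\frac{n+1}2-o(1)$.

### D. Proof of Theorem 3

*Part (a).* Write $v(\alpha)=\mathrm{PUT}_\alpha^{\max}$ and $v_0=\lim_{\alpha\downarrow1}v(\alpha)$. By (5), $v$ is a supremum of continuous nondecreasing functions of $\theta\in(0,1]$. It is therefore nondecreasing and left-continuous. For $j\in[N]$, let $\alpha_j$ be the largest order with $v(\alpha_j)\le v_0+j\Delta/N$. Given $\alpha$, take the smallest $j\in[N]$ with $v(\alpha)\le v_0+j\Delta/N$. Then
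$$\alpha\le\alpha_j,\qquad v(\alpha_j)\le v(\alpha)+\Delta/N.\tag{18}$$

Let $W_j$ be optimal at $\alpha_j$, let $V_j$ be its induced channel from $S$ to $Y$, and let $Q_j$ attain (2). Given $(s,x)$, draw $Y_j\sim W_j(\cdot|s,x)$ independently for $j\in[N]$, and compute
$$\Lambda_j=\frac{V_j(Y_j|s)}{Q_j(Y_j)}.$$
Release $Y=Y_K$, where $K$ is the first index minimizing $\Lambda_j$. This mechanism lies in $\mathcal W$.

We have $\mathbb P(K=j,Y=y\mid S=s)\le V_j(y|s)$. So, with respect to $\bar Q(j,y)=Q_j(y)/N$, the likelihood ratio of $(K,Y)$ given $S=s$ is at most $N\Lambda_K$. This is at most $N\Lambda_j$ for every $j$. A Rényi divergence of order $\alpha$ is the logarithm of the power mean of order $\alpha-1$ of the likelihood ratio. Hence, for $j$ as in (18) and every $s$,
$$D_\alpha(P_{KY|S=s}\|\bar Q)\le\log N+D_{\alpha_j}(V_j(\cdot|s)\|Q_j)\le\log N+v(\alpha)+\frac\Delta N.$$
Discarding $K$ cannot increase the divergence, and (2) gives (7).

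*Part (b).* Fix $N\ge3$, and put $R=\log N$ and $\kappa=\lceil R\rceil$. Again the $o(1)$ terms refer to an integer $\tau\to\infty$ and are uniform in the mechanism. For each $\kappa$-element set $A\subseteq[N]$, let $h_{A,0}=0$ and
$$h_{A,i}=R\big(i+\mathbf 1(i\notin A)\big),\qquad c_{A,i}=h_{A,i}-h_{A,i-1}\in[0,2R],\qquad i\in[N].$$

We first construct noise distributions with these numbers as their limiting Rényi entropies. Let $n_l=\tau^{2l-1}\log2$ and $M=1+\sum_{l=1}^Ne^{n_l}$. Partition $\mathbb Z_M\setminus\{0\}$ into blocks of sizes $e^{n_l}$. Let $p_A$ spread mass $c_{A,l}/n_l$ uniformly on block $l$ and put the remaining mass, $1-o(1)$, at $0$. For $a>0$,
$$\frac{1-\sum_zp_A(z)^{1+a}}a=p_A(0)\frac{1-p_A(0)^a}a+\sum_{l:\,c_{A,l}>0}\frac{c_{A,l}}{an_l}\Big(1-e^{-a(n_l+\log(n_l/c_{A,l}))}\Big).$$
The first term on the right is at most $-\log p_A(0)=o(1)$. Suppose $a=(1+o(1))\tau^{-2i}$. Then $an_l\to0$ for $l\le i$, and the $l$th summand tends to $c_{A,l}$. For $l>i$ we have $an_l\to\infty$, and the summand tends to $0$. Thus
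$$\sum_zp_A(z)^{1+a}=1-a\big(h_{A,i}+o(1)\big).\tag{19}$$
Direct evaluation also gives $H(p_A)=h_{A,N}+o(1)$.

Let $S=(A,U)$ be uniform, with $U\in\mathbb Z_M$. Let $X=(A,T)$, where $T=U+Z$ and $Z\sim p_A$ given $S$. Take $\mathcal Y=[N]\times\mathbb Z_M$ and $B_D(A,t)=A\times\{t\}$. Every feasible output then has the form $(V,T)$ with $V\in A$.

*The spread.* We have $v(\infty)\le\log|\mathcal Y|=\log M+R$. A prior with $A$ fixed and $U$ uniform gives $v_0\ge I(U;T)=\log M-H(p_A)$. Hence $\Delta\le(N+2)R+o(1)$, which is at most $(N+3)R$ for large $\tau$.

*The PUT.* For $i\in[N]$, let $\alpha_i=1+\tau^{-2i}$. Choose $V=i$ if $i\in A$, and $V=\min A$ otherwise. In (2), take $Q$ to be the product of $q(j)=\frac12\mathbf 1(j=i)+\frac1{2N}$ and the uniform distribution on $\mathbb Z_M$. By (19), the divergence for the secret $(A,u)$ is $-\log q(V)+\log M-h_{A,i}+o(1)$. When $i\notin A$, the extra $R$ in $h_{A,i}$ cancels the extra $\log N$ in $-\log q(V)$. Therefore
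$$v(\alpha_i)\le\log M-Ri+\log2+o(1).\tag{20}$$

*The regret.* Fix any $W\in\mathcal W$. Let $P_i$ be the uniform prior conditioned on $i\in A$, and let $\mathbb P_i$ be the resulting joint law. Drawing $i$ uniformly and then $S\sim P_i$ is equivalent to drawing $S$ uniformly and then $i$ uniformly from $A$. So the average of $\mathbb P_i(V=i)$ over $i$ is $1/\kappa$. Choose $i$ with $\mathbb P_i(V=i)\le1/\kappa$.

Put $\Gamma=\frac{N-1}{\kappa-1}\ge1$, and define
$$g\big((A,u),(j,t)\big)=Mp_A(t-u)\cdot\begin{cases}1,&j=i,\\ \Gamma\,\mathbf 1(j\in A),&j\ne i.\end{cases}$$
Since $P_i(j\in A)=1/\Gamma$ for $j\ne i$, this score lies in $\mathcal G_{P_i}$. Let $\theta=1-1/\alpha_i$. By (19) with $a=\theta$, we have $\mathbb E_i\,p_A(Z)^\theta=1-\theta(Ri+o(1))$. As $p_A(Z)^\theta\le1$, this also gives $\mathbb E_i[p_A(Z)^\theta\mathbf 1(V\ne i)]\ge1-1/\kappa-o(1)$. Using $\Gamma^\theta-1\ge\theta\log\Gamma$, we obtain
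$$M^{-\theta}\,\mathbb E_i\,g(S,Y)^\theta=\mathbb E_i\,p_A(Z)^\theta+(\Gamma^\theta-1)\,\mathbb E_i\big[p_A(Z)^\theta\mathbf 1(V\ne i)\big]\ge1+\theta\Big(\big(1-\tfrac1\kappa\big)\log\Gamma-Ri-o(1)\Big).$$
Since $\theta\to0$, Lemma 1 and (20) yield
$$\mathcal L_{\alpha_i}^{\max}(W)-v(\alpha_i)\ge\big(1-\tfrac1\kappa\big)\log\Gamma-\log2-o(1).$$
Finally, $\log\Gamma\le\kappa$ and $\Gamma\ge(N-1)/\log N$. For large $\tau$, the right side is therefore at least $\log\frac{N-1}{\log N}-2$. ∎

### E. Proof of Theorem 4

Let $p_1=\mathbb P(Y=X_1)$ and $p_2=\mathbb P(Y=X)$. The distortion constraint is $p_1+Lp_2\ge1$.

Releasing $X_1$ is feasible and has leakage $L$. Thus $\Delta\le L$, and each PUT at $\alpha=\infty$ is at most $L$. Releasing $X$ with probability $1/L$, and $\perp$ otherwise, is also feasible. For this symmetric erasure channel the three measures coincide, and they tend to $2$ as $\alpha\downarrow1$. So each PUT has a limit of at most $2$ as $\alpha\downarrow1$.

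Take any feasible $W$. If $p_2\ge L^{-2}$, its leakage at $\alpha=\infty$ is at least
$$\log\sum_xW(x|x)=\log(m^2p_2)\ge2L-2\log L,$$
so its regret is at least $L-2\log L$.

If $p_2<L^{-2}$, then $p_1>1-1/L$. Fano's inequality gives
$$I(X;Y)\ge I(X_1;Y)\ge p_1L-\log2\ge L-2.$$
All three measures are at least $I(X;Y)$ at every order. Letting $\alpha\downarrow1$ shows that the regret is at least $L-4$. ∎
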